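# The price of dropping incoherence: A sharp threshold for support recovery by all local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loh and Wainwright showed that all stationary points of an $\ell_1$-constrained least squares program with the SCAD or MCP penalty recover the support of a $k$-sparse vector from order $k\log p$ samples, with no incoherence condition. Their hypotheses also bound the ratio $\|\beta^*\|_1/\beta^*_{\min}$ by a multiple of $n/\log p$. We show that if this ratio may be larger by a factor of order $\log n$, incoherence reappears in the sample size.

We consider Gaussian designs with unit variances, spectrum in $[\alpha,2]$, and incoherence parameter $2\le\eta\le c\sqrt k$. We take $p$ to be at least a large power of $n$, and the minimum signal to lie between $C\sigma/\sqrt k$ and the noise level $\sigma$. The threshold is $n^*=2\eta^2k\log p/\alpha$. For $k\log p\le n\le(1-\varepsilon)n^*$, we construct one instance that defeats every symmetric, nondecreasing, subadditive penalty applied equally to all coordinates: with high probability, either no global minimum has the correct support, or some local minimum misses all but at most one true variable. The penalty may be chosen after seeing the data, and any constraint radius of at least $(1+\varepsilon)\|\beta^*\|_1$ is allowed. For $n\ge(1+\varepsilon)n^*$, an explicit concave penalty has a unique, sign-consistent stationary point with no side constraint. In this regime, dropping incoherence altogether therefore costs order $k^2\log p$ samples.

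## 1 Introduction

The Lasso identifies the support of a sparse regression vector only if the irrelevant covariates are not explained too well by the relevant ones. For a design covariance $\Sigma$ and support $S$, the incoherence parameter $\eta=\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty$ must essentially be below one [18, 24]. A well-conditioned design can have $\eta$ of order $\sqrt k$, where $k=|S|$, so this is a real restriction.

Penalties such as the SCAD [3] and MCP [21] avoid it by becoming flat away from the origin. Much of their theory concerns global or sparse minimizers [22], or the output of particular algorithms [5, 6, 19]. Loh and Wainwright [13], building on [12], obtained a guarantee that does not depend on the algorithm. Under a side constraint $\|\beta\|_1\le R$, the program has a single stationary point, and that point has the correct support. They need $n\gtrsim k\log p$ samples, and $\eta$ plays no role.

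Their result contains a less visible restriction. Corollary 1(b) of the arXiv version of [13] assumes
$$\|\beta^*\|_1\le R/2,\qquad \sqrt{\log p/n}\lesssim\lambda\lesssim 1/R,\qquad \beta^*_{\min}\gtrsim\lambda,$$
where $\lambda$ is the penalty level and $\beta^*_{\min}=\min_{j\in S}|\beta_j^*|$. Together, these imply
$$\frac{\|\beta^*\|_1}{\beta^*_{\min}}\lesssim\frac{n}{\log p}.\tag{1}$$
The Lasso theory needs no upper bound on the coefficients. Can a better regularizer remove both incoherence and condition (1)?

We show that it cannot, and we determine the cost. Our setting is a well-conditioned Gaussian design, with $2\le\eta\le c\sqrt k$, with $p$ at least a large power of $n$, and with the signal-to-noise ratio in the range given in Section 3. There, correct support at every local minimum has the sharp threshold
$$n^*=\frac{2\eta^2k\log p}{\alpha},\tag{2}$$
where $\alpha$ is the lower bound on the spectrum of $\Sigma$. The lower bound uses a single instance, which violates (1) by a factor of order $\log n$. It holds simultaneously for all separable regularizers generated by one symmetric, nondecreasing, subadditive function. This class contains all the amenable regularizers of [13].

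Incoherence also affects the required signal strength. The usual level $\sigma\sqrt{\log p/n}$ must be multiplied by $\sqrt\eta$. For this second effect, our upper and lower bounds differ by a factor of order $\sqrt{\log n}$.

The closest earlier lower bound is due to Zhang, Wainwright and Jordan [23]. They construct fixed designs on which every coordinate-separable penalty has a local minimum with large prediction error, and we follow them in judging a regularizer by its worst local minimum. Their bound is driven by a small restricted eigenvalue, and is of order at most $k\sigma^2/n$ when that eigenvalue is constant. Gamarnik and Zadik [7] find obstructions to local search for isotropic Gaussian designs, at sample sizes below a multiple of $k\log p$. We are not aware of an earlier bound that exceeds this order on well-conditioned Gaussian designs and covers all amenable regularizers. Yun et al. [20] remark that the side constraint in [13] is stringent, and study a nonseparable penalty under an incoherence condition. The penalty in our upper bound is a sum of an $\ell_1$ term and a concave term. Fan and Lv [4] studied global minimizers for sums of this kind.

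Section 2 defines the regularizers and models, and outlines the construction. Section 3 states the theorems and their consequences, and Section 4 discusses what remains open. All proofs are in the appendices.

**Notation.** We fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$, and put $\delta=\varepsilon/100$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(\alpha,\varepsilon)$. All other parameters may vary with $k$. Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ denote the spectral norm, the largest absolute row sum, and the largest absolute entry. We write $X_j$ for a column of $X$, and $X_U$ for the columns indexed by $U$. The projection onto the orthogonal complement of their span is $\Pi_U$.

## 2 Problem formulation

### 2.1 Regularized least squares

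We observe $y=X\beta^*+w$. The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$, and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. Let $S=\operatorname{supp}(\beta^*)$. We study the program
$$\min_{\|\beta\|_1\le R}F(\beta),\qquad F(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\sum_{j=1}^p\rho(\beta_j),\tag{3}$$
where $R=\infty$ is allowed. We write
$$\widehat\Gamma=\frac{X^TX}{n},\qquad g(\beta)=\frac{X^T(y-X\beta)}n,\qquad \lambda_0=\sigma\sqrt{\frac{\log p}{n}}.$$

We call the program **benign** if it has a global minimizer and every local minimizer has support $S$. This is weaker than the conclusion of [13], since it requires neither uniqueness nor any property of saddle points.

### 2.2 Class of regularizers

Let $\mathcal P$ be the class of even functions $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$ that are nondecreasing and subadditive on $[0,\infty)$. This is the class of Zhang and Zhang [22]. It requires no concavity, smoothness or continuity.

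If $\rho(t)/t$ is nonincreasing, then $\rho$ is subadditive. Hence $\mathcal P$ contains every $\mu$-amenable regularizer of [13], for every $\mu$. It also contains the capped $\ell_1$ penalty and the $\ell_q$ penalties for $0\le q\le1$. We set
$$\lambda=\sup_{t>0}\rho(t)/t\in[0,\infty].$$
By Lemma 4 in Appendix D, this is the slope of $\rho$ at the origin.

### 2.3 Class of models

Let $\mathcal M(k,\eta,b)$ be the set of pairs $(\Sigma,\beta^*)$ such that:

1. $\Sigma_{jj}=1$ for all $j$, and $\alpha I\preceq\Sigma\preceq2I$;
2. $1\le|S|\le k$ and $\beta^*_{\min}\ge b$;
3. $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le\eta$ and $\|\Sigma_{SS}^{-1}\|_\infty\le\eta/\alpha$.

The last inequality is a weaker, population version of the assumption $\|\widehat\Gamma_{SS}^{-1}\|_\infty\le c_\infty$ in [13].

When $\eta\ge\sqrt{k/\alpha}$, the third condition follows from the first two. Indeed, each row $\vartheta$ of $\Sigma_{S^cS}\Sigma_{SS}^{-1}$ satisfies $\vartheta^T\Sigma_{SS}\vartheta\le1$, and $\|\Sigma_{SS}^{-1}\|_\infty\le\sqrt k/\alpha$.

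### 2.4 Outline of the construction

Our lower bound uses a correct global minimizer to build an incorrect local one. The following outline is informal.

1. If a global minimizer has the correct support on a design with incoherence $\eta$, then $\rho$ has a stable point $a\asymp b$ at which its slope $s$ is at most about $\lambda/\eta$.
2. Let $f$ be the direction of the response. Among the irrelevant columns, there is a set whose members have almost the same inner product $\xi\approx\sqrt{2\log p}$ with $f$, and whose sum is almost parallel to $f$. We call these columns *decoys*.
3. Give every decoy the coefficient $a$, and choose their number so that they are stationary. The residual is then parallel to $f$, and the gradient at any other coordinate $j$ is $s\,X_j^Tf/\xi$.

For a true variable, $X_j^Tf\approx\sqrt{\alpha n/k}$. Its gradient therefore stays below $\lambda$, and the variable stays at zero, when $n<n^*$. All decoys share one coefficient, so the construction uses the shape of $\rho$ only near $0$ and near $a$. This is what allows us to treat all of $\mathcal P$ at once. One further large coefficient in $\beta^*$ makes the side constraint inactive.

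## 3 Main results and consequences

### 3.1 Main results

Recall the threshold $n^*$ from (2).

**Theorem 1 (Lower bound).** *There are constants $c_0,C_0>0$ with the following property. Suppose that*
$$2\le\eta\le c_0\sqrt k,\qquad p\ge n^{C_0},\qquad n\ge k\log p,\qquad \lambda_0\le b\le n\sigma,\tag{4}$$
*and that*
$$n\le\max\left\{(1-\varepsilon)n^*,\ \frac{c_0\,\eta\,\sigma^2\log p}{b^2\log n}\right\}.\tag{5}$$
*Then there is a pair $(\Sigma,\beta^*)\in\mathcal M(k,\eta,b)$ with $|S|\to\infty$, $\beta^*_{\min}=b$, and*
$$\frac{\|\beta^*\|_1}{\beta^*_{\min}}\le C_0\,\frac{n\log n}{\log p},\tag{6}$$
*for which the following holds w.h.p., simultaneously for all $\rho\in\mathcal P$ and all $R\in[(1+\varepsilon)\|\beta^*\|_1,\infty]$. If the program (3) has a global minimizer with support $S$, then it has a local minimizer $\widetilde\beta$ with*
$$\|\widetilde\beta\|_1<R\qquad\text{and}\qquad|\operatorname{supp}(\widetilde\beta)\cap S|\le1.$$
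*In particular, the program is not benign.*

The proof is in Appendix A.

**Remark.** One event covers all pairs $(\rho,R)$. The shape of the regularizer and its tuning may therefore depend on the data, and even on $\beta^*$. The permitted radii include all those allowed by the theory in [13], where $R\ge2\|\beta^*\|_1$. For $\varepsilon\le0.1$, they also include the choice $R=1.1\|\beta^*\|_1$ of its simulations. Comparing (6) with (1) shows that, under (4) and (5), no amenable regularizer can relax condition (1) by more than a factor of order $\log n$.

To attain the threshold, we flatten the penalty only as much as the design requires. For $\mu>0$, define
$$\rho(t)=\int_0^{|t|}\max\{\lambda-\mu x,\ s\}\,dx,\qquad \lambda=\frac{\mu b}2,\qquad s=\frac{\lambda}{(1+3\delta)\eta}.\tag{7}$$
This is an MCP plus the term $s|t|$. It is concave on $[0,\infty)$ and $\mu$-amenable. For $R=\infty$, a point $\beta$ is *stationary* if $g_j(\beta)=\rho'(\beta_j)$ when $\beta_j\neq0$, and $|g_j(\beta)|\le\lambda$ when $\beta_j=0$.

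**Theorem 2 (Upper bound).** *There are constants $\mu,C_0>0$ with the following property. Suppose that $\eta\ge2$, $p\ge k^{C_0}$, and*
$$n\ge\max\left\{(1+\varepsilon)n^*,\ \frac{C_0\,\eta\,\sigma^2\log p}{b^2}\right\}.\tag{8}$$
*Then for every $(\Sigma,\beta^*)\in\mathcal M(k,\eta,b)$, w.h.p. the program (3) with penalty (7) and $R=\infty$ has a unique stationary point $\widehat\beta$. This point is the global minimizer, and $\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta^*)$.*

The proof is in Appendix B.

**Remark.** Theorem 2 places no upper bound on the coefficients, and its probability bound is uniform over the class. The assumption $p\ge k^{C_0}$ serves only to obtain the exact constant. It may be dropped if $\eta$ is replaced by $\eta+1$ in (2), (7) and (8).

### 3.2 A sharp threshold

When the signal is not too weak, the first terms in (5) and (8) determine the answer.

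**Corollary 1.** *There are constants $c,C>0$ such that the following holds when $2\le\eta\le c\sqrt k$, $p\ge n^C$, $n\ge k\log p$, and $C\sigma/\sqrt k\le b\le\sigma$.*

*(a) If $n\le(1-\varepsilon)n^*$, then for some model in $\mathcal M(k,\eta,b)$, w.h.p. no choice of $\rho\in\mathcal P$ and $R\ge(1+\varepsilon)\|\beta^*\|_1$ gives a benign program.*

*(b) If $n\ge(1+\varepsilon)n^*$, then for every model in $\mathcal M(k,\eta,b)$, the penalty (7) with $R=\infty$ gives a benign program w.h.p.*

### 3.3 Designs with no incoherence condition

Now assume only a bounded spectrum, so that the model class is $\mathcal M_0=\mathcal M(k,\sqrt{k/\alpha},b)$.

**Corollary 2.** *There are constants $c,C>0$ such that the following holds when $p\ge n^C$, $n\ge k\log p$, and $\lambda_0\le b\le\sigma$.*

*(a) If $n\le ck^2\log p$, or if $b\le ck^{1/4}\lambda_0/\sqrt{\log n}$, then for some model in $\mathcal M_0$, w.h.p. no choice of $\rho\in\mathcal P$ and $R\ge(1+\varepsilon)\|\beta^*\|_1$ gives a benign program.*

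*(b) If $n\ge Ck^2\log p$ and $b\ge Ck^{1/4}\lambda_0$, then for every model in $\mathcal M_0$, the penalty (7) with $\eta=\sqrt{k/\alpha}$ and $R=\infty$ gives a benign program w.h.p.*

The corresponding requirements in [13] are $n\gtrsim k\log p$ and $b\gtrsim\lambda_0$.

### 3.4 Moderate dimensions

The exponent $C_0$ in Theorem 1 is large, and we have not optimized it. The quadratic dependence on $\eta$ persists whenever $p/n\to\infty$, in a weaker sense: the penalty is concave, there is no side constraint, and the amplitude of the signal is chosen after the penalty.

**Proposition 1.** *There is a constant $c_0>0$ with the following property. Suppose that $2\le\eta\le c_0\sqrt k$, $p/n\to\infty$, and*
$$k\log p\le n\le c_0\,\eta^2k\log(p/n).$$
*Then there is a pair $(\Sigma,u)\in\mathcal M(k,\eta,1)$ for which the following holds w.h.p. over $(X,w)$. For every $\rho\in\mathcal P$ that is concave on $[0,\infty)$, the program with $\beta^*=tu$ and $R=\infty$ fails to be benign for all sufficiently large $t$.*

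The two corollaries and the proposition are proved in Appendix C.

## 4 Discussion

To correct for incoherence $\eta$, a regularizer must reduce its slope by a factor $\eta$. A separable regularizer offers the same reduction to irrelevant variables, and below $n^*$ samples these can replace the signal. Condition (1) protects the program of [13] by making such replacements infeasible.

Our results concern guarantees that hold for every local minimum. They are not computational lower bounds, and they do not conflict with results on carefully initialized algorithms [5, 6, 19].

Several questions remain. We have not closed the factor $\log n$ between the second terms of (5) and (8), or between (1) and (6). We do not know the exact threshold when $p$ is a small power of $n$. Finally, Theorem 1 does not cover penalties that vary across coordinates, nonseparable penalties, or radii within a factor $1+o(1)$ of $\|\beta^*\|_1$.

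## Appendix A: Proof of Theorem 1

We take $c_0$ small, $C_0$ large, and $k$ sufficiently large. All $o(\cdot)$ terms are uniform in $(\rho,R)$. Facts (G1)–(G4) are stated in Appendix D.2.

### A.1 The hard instance

We say that *case (a)* holds if $n\le(1-\varepsilon)n^*$, and *case (b)* otherwise. In case (a), decrease $\eta$ to the smallest value in $[2,\eta]$ for which this inequality still holds. This is permitted because $\mathcal M(k,\eta,b)$ grows with $\eta$. In both cases we then have $n\ge\eta^2k\log p/4$. Together with (4), this gives
$$\eta\sqrt{k/n}=o(1),\qquad \log p=o(n),\qquad bn^{-3/2}\le\lambda_0\le b.\tag{9}$$
Define
$$d=\left\lceil\frac{\eta^2}{\delta^2(1-\alpha)^2}\right\rceil,\qquad\theta=\frac\eta d,\qquad m_0=\left\lceil\frac{48}{\delta}\cdot\frac{n\log n}{\log p}\right\rceil,\qquad H=\frac{m_0b}{\delta}.$$
Then $\theta\le\delta$, $d\le\delta k/2$, and $k\log n\le m_0\le n/1000$.

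The covariates have unit variance and form the following independent blocks.

- Coordinate $1$ is a block by itself.
- There are $J$ *star blocks*. Each has $d$ independent leaves and one center, which has correlation $\theta$ with each leaf. These are copies of the non-incoherent example in [13]. Let $A$ be the set of all leaves, and $K$ the set of all centers.
- A set $B$ is divided into pairs, each with correlation $-(1-\alpha)$.
- The remaining coordinates are independent and form a set $N$, with $|N|\ge p/2$.

In case (a), take $J=\lfloor\delta k/d\rfloor$, and let $|B|$ be the largest even integer not exceeding $k-1-|A|$. Then $|B|\ge(1-2\delta)k$. In case (b), take $J=1$ and $B=\emptyset$.

Let $S=\{1\}\cup A\cup B$, and set
$$\beta_1^*=H,\qquad\beta_A^*=b\mathbf 1,\qquad\beta_B^*=M\mathbf 1.$$
In case (a), the amplitude $M>0$ is defined by
$$\alpha|B|nM^2=(40m_0b)^2\cdot2(1-\delta)^2\log p.\tag{10}$$
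It follows that $M\gtrsim\eta b\log n$ and $|B|M\lesssim m_0b$. Hence $\beta^*_{\min}=b$ and (6) holds in both cases.

The eigenvalues of $\Sigma$ are among $1$, $1\pm\theta\sqrt d$, and $1\pm(1-\alpha)$, so they lie in $[\alpha,2]$. The incoherence parameter is $d\theta=\eta$, and $\|\Sigma_{SS}^{-1}\|_\infty\le1/\alpha$. Thus $(\Sigma,\beta^*)\in\mathcal M(k,\eta,b)$.

In both cases, $|S|\asymp|A|\asymp J\eta^2$. This quantity tends to infinity: in case (a) it is of order $k$, and in case (b), conditions (4) and (5) force $\eta\ge(\log n)/c_0$.

### A.2 Main part of proof

We work on the event $\|\widehat\Gamma-\Sigma\|_{\max}\lesssim\sqrt{\log p/n}=o(1)$, which holds w.h.p. by Bernstein's inequality and a union bound. If $\lambda=\infty$, then zero is a local minimizer by Lemma 4, and there is nothing more to prove. We therefore assume $\lambda<\infty$, so that $\rho$ is continuous. Put
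$$\kappa=\frac1{20\eta},\qquad\omega=bn^{-5/2}.$$

The first lemma extracts a nearly flat, stable point of $\rho$ from a correct global minimizer.

**Lemma 1.** *W.h.p., the following holds for all $\rho\in\mathcal P$ with $\lambda<\infty$ and all $R\ge(1+\varepsilon)\|\beta^*\|_1$. If a global minimizer has support $S$, then $\lambda\gtrsim\lambda_0$, and there exist*
$$a\in[b/4,\,30b],\qquad0\le s\le\frac{1+3\delta}{\eta}\min\{\lambda,\,1.1b\},$$
*such that*
$$\rho(a+h)\ge\rho(a)+sh-\frac\kappa2h^2\qquad\text{for all }|h|\le\omega.\tag{11}$$

Let $D=\{1\}$ in case (a), and $D=\{1\}\cup K$ in case (b). These coordinates are left free in the construction. Note that $|D|\le2$ and $\Sigma_{DD}=I$. Define
$$Y=\|\Pi_Dy\|_2,\qquad f=\frac{\Pi_Dy}Y,\qquad\xi_0=\frac Y{40m_0b}.$$

**Lemma 2.** *W.h.p., we have $\|y-HX_1\|_2=o(H\sqrt n)$ and*
$$\xi_0^2\le2(1-\delta)\log p,\qquad\frac{m_0\xi_0^2}n\ge\frac1\eta,\qquad\max_j|X_j^Tf|\le(1-8\delta)\eta\xi_0.\tag{12}$$

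The third lemma supplies the decoys.

**Lemma 3.** *W.h.p., the following holds for every integer $m\in[m_0,n/4]$ and every $\xi\in[0,\sqrt{2(1-\delta)\log p}]$. There are a set $T\subset N$ of size $m$ and a matrix $Z\in\mathbb R^{n\times m}$ such that $\|X_T-Z\|_2\le n^{-10}$ and*
$$X_D^TZ=0,\qquad Z\mathbf 1=m\xi f,\qquad Z^Tf=\xi\mathbf 1,\qquad Z^TZ\succeq\min\{m\xi^2,n/9\}I.\tag{13}$$

The rest of the argument is deterministic on the intersection of these events. Fix $(\rho,R)$ for which a global minimizer has support $S$, and take $(a,s)$ from Lemma 1.

**Step 1: Choosing the decoys.** For $\xi\in[(1-\delta)\xi_0,\xi_0]$, let
$$\psi(\xi)=\frac Y{a\xi}\left(1-\frac{ns}{Y\xi}\right).$$
On this interval, $Y/(a\xi)\in[4m_0/3,\,161m_0]$. Since $s\le1.2b/\eta$, the second inequality in (12) gives $ns/(Y\xi)\le1/4$. Therefore
$$m_0\le\psi(\xi)\le161m_0\le\frac n4,\qquad-\psi'(\xi)=\frac{Y}{a\xi^2}\left(1-\frac{2ns}{Y\xi}\right)\ge\frac{m_0}{2\xi_0}.$$
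So $\psi$ varies by at least $\delta m_0/2\ge1$, and it takes an integer value $m$ at some $\xi$ in the interval. For this pair,
$$Y-ma\xi=ns/\xi.\tag{14}$$
Take $T$ and $Z$ from Lemma 3. By (12) and (13), we have $Z^TZ/n\succeq2\kappa I$.

**Step 2: A local minimizer on $D\cup T$.** Let $\widetilde\beta$ minimize $F$ over vectors supported on $D\cup T$ with $\|\beta_T-a\mathbf 1\|_2\le\omega$. We ignore the $\ell_1$ constraint for now. The minimum is attained because $X_D$ has full column rank. Write $\widetilde\beta_T=a\mathbf 1+h$ and $\widetilde r=y-X\widetilde\beta$.

Let $F^\circ$ be the objective with $X_T$ replaced by $Z$. Since $X_D^TZ=0$, it is the sum of a function of $\beta_D$ and the function
$$\Phi(\beta_T)=\frac1{2n}\|Yf-Z\beta_T\|_2^2+\sum_{j\in T}\rho(\beta_j).$$
By (13) and (14), we have $Yf-aZ\mathbf 1=(ns/\xi)f$. The quadratic part of $\Phi$ therefore has gradient $-s\mathbf 1$ at $a\mathbf 1$. Inequality (11) now gives
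$$\Phi(a\mathbf 1+h)-\Phi(a\mathbf 1)\ge\frac{\|Zh\|_2^2}{2n}-\frac\kappa2\|h\|_2^2\ge\frac\kappa2\|h\|_2^2.\tag{15}$$

To pass from $F^\circ$ to $F$, we use the crude bounds $\|y\|_2\le n^2b$, $\|X_T\|_2\le n$, and $\|\beta_T\|_2\le nb$ on the ball. Comparing $\widetilde\beta$ with the point $(0_D,\widetilde\beta_T)$ gives
$$\|\widetilde r\|_2\le\|y-X_T\widetilde\beta_T\|_2\le2n^2b.$$
The residual at the point $(\widetilde\beta_D,a\mathbf 1)$ then has norm at most $3n^2b$. At this point and at $\widetilde\beta$, replacing $X_T$ by $Z$ moves the residual by at most $n^{-9}b$. Hence $|F-F^\circ|\le4n^{-8}b^2$ at both.

Optimality of $\widetilde\beta$ and (15) yield $\frac\kappa2\|h\|_2^2\le8n^{-8}b^2$, so
$$\|h\|_2\le n^{-3}b<\omega.$$
The ball constraint is thus inactive, and $\widetilde\beta$ is a local minimizer of $F$ on $\mathbb R^{D\cup T}$.

**Step 3: The other coordinates stay at zero.** Let $\widetilde g=g(\widetilde\beta)$. Lemma 4 gives $\|\widetilde g_D\|_\infty\le\lambda$. We also have
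$$\Pi_D\widetilde r=\frac{ns}\xi f-\Pi_D\big(X_Th+a(X_T-Z)\mathbf 1\big),$$
and the last term has norm at most $2n^{-2}b$. Split $\widetilde r$ into its components in and orthogonal to the span of $X_D$. For $j\notin D\cup T$, this gives
$$|\widetilde g_j|\le\big|\widehat\Gamma_{jD}\widehat\Gamma_{DD}^{-1}\widetilde g_D\big|+\frac s\xi|X_j^Tf|+3n^{-5/2}b.$$

The first term is at most $(\theta+o(1))\lambda$. By Lemma 1 and (12), the second is at most
$$\frac{(1+3\delta)(1-8\delta)}{1-\delta}\lambda\le(1-4\delta)\lambda.$$
The third is $o(\lambda)$, because $\lambda\gtrsim\lambda_0\ge bn^{-3/2}$. Thus $|\widetilde g_j|<\lambda$. By Lemma 4, $\widetilde\beta$ is a local minimizer of $F$ on $\mathbb R^p$.

**Step 4: Feasibility.** Lemma 4 also gives $\widetilde g_j\widetilde\beta_j\ge0$ for $j\in D$. Take the inner product of $\operatorname{sign}(\widetilde\beta_D)$ with the identity
$$\widehat\Gamma_{DD}\widetilde\beta_D+\widetilde g_D=X_D^T(y-X_T\widetilde\beta_T)/n.$$
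The right side has $\ell_1$ norm $(1+o(1))H$, by Lemma 2 and $X_D^TZ=0$. Hence $\|\widetilde\beta_D\|_1\le(1+o(1))H$. By (14),
$$\|\widetilde\beta_T\|_1\le ma+b\le Y/\xi+b\le42m_0b=42\delta H.$$
Therefore $\|\widetilde\beta\|_1<(1+\varepsilon)H\le R$. Since $(D\cup T)\cap S=\{1\}$, the theorem follows. ∎

### A.3 Proof of Lemma 1

**Random events.** Define
$$W=\frac1J\sum_{i\in K}X_i-\frac\eta{|A|}\sum_{j\in A}X_j.$$
This vector is independent of $(X_S,w)$, and its entries are i.i.d. centered Gaussians with variance at most $1/J$. W.h.p.,
$$\|(\widehat\Gamma-\Sigma)_{SS}\|_2=o(1/\eta),\qquad\frac{\|X_S^Tw\|_\infty}n\le\delta\lambda_0,\qquad\|\Pi_Sw\|_2\ge\frac{\sigma\sqrt n}2,\tag{16}$$
$$\frac{|W^Tw|}n=o(\lambda_0),\qquad\frac{\|X_S^TW\|_2}n=o(k^{-1/2}),\tag{17}$$
$$\|X_N^Tu\|_\infty\gtrsim\sqrt{\log p}\,\|u\|_2\quad\text{for all }u\in\mathbb R^n.\tag{18}$$

The first bound in (16) follows from (G1) and (9). The second follows from Gaussian tails and a union bound, since $p\ge k^{C_0}$. The third is a chi-squared bound. For (17), apply Markov's inequality and (9), using
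$$\mathbb E(W^Tw)^2\le n\sigma^2,\qquad\mathbb E\|X_S^TW\|_2^2\le n|S|/J\lesssim n\eta^2.$$
Finally, (18) follows from (G3). None of these events involves $(\rho,R)$.

**Basic estimates.** Let $\widehat\beta$ be a global minimizer with support $S$. Write
$$g=g(\widehat\beta),\qquad\Lambda=\|g\|_\infty,\qquad\Delta=\widehat\beta_S-\beta_S^*,\qquad r=w-X_S\Delta.$$
Since $\|r\|_2\ge\|\Pi_Sw\|_2$, inequality (18) gives $\Lambda\gtrsim\lambda_0$. The identity $\widehat\Gamma_{SS}\Delta=X_S^Tw/n-g_S$ then gives
$$\|\Delta\|_2\lesssim\sqrt{|S|}\,\Lambda.\tag{19}$$
Put $\zeta=(\Sigma-\widehat\Gamma)_{AS}\Delta$. For $j\in A$ we have $\Sigma_{jS}\Delta=\widehat\beta_j-b$, so $\widehat\beta_j+g_j-b=X_j^Tw/n+\zeta_j$. By (16), (19) and $|S|\asymp|A|$,
$$|\widehat\beta_j+g_j-b|\le\delta b+|\zeta_j|\quad(j\in A),\qquad\frac1{|A|}\sum_{j\in A}|\zeta_j|=o(\Lambda/\eta).\tag{20}$$

**Two feasible perturbations.** Moving a coordinate $j\in S$ toward zero preserves feasibility. Global optimality therefore implies
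$$\rho(|\widehat\beta_j|-h)\ge\rho(|\widehat\beta_j|)-\operatorname{sign}(\widehat\beta_j)g_jh-h^2\qquad(0\le h\le|\widehat\beta_j|).\tag{21}$$
Since $\rho$ is nondecreasing, letting $h\downarrow0$ shows that $g_j\widehat\beta_j\ge0$.

Next, fix $j\in A$ and $i\ne j$, and let $h=|\widehat\beta_j|>0$. Set coordinate $j$ to zero, and add $h\operatorname{sign}(g_i)$ to coordinate $i$. This does not increase the $\ell_1$ norm. By monotonicity and subadditivity, it does not increase the penalty. So it cannot decrease the loss, which means that
$$0\le(|g_j|-|g_i|)h+\frac{h^2}2\big(\widehat\Gamma_{ii}+\widehat\Gamma_{jj}+2|\widehat\Gamma_{ij}|\big).$$
Since $|\Sigma_{ij}|\le\delta$ and $g_j\widehat\beta_j\ge0$, we obtain $|g_i|\le(1+2\delta)|\widehat\beta_j+g_j|$. This bound also holds for $i=j$. Maximizing over $i$, averaging over $j\in A$, and using (20) gives
$$\Lambda\le1.1b.$$
By (19), it follows that $\|\Delta\|_1\lesssim kb=o(H)$, so $\|\widehat\beta\|_1<R$. Lemma 4 then yields $\Lambda\le\lambda$.

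**The effect of incoherence.** Average the gradient over the centers. By (17) and (19),
$$\Lambda\ge\frac1J\sum_{i\in K}g_i=\frac\eta{|A|}\sum_{j\in A}g_j+\frac{W^Tr}n=\frac\eta{|A|}\sum_{j\in A}g_j+o(\Lambda).$$
Together with (20), this shows that some $j\in A$ satisfies
$$g_j+|\zeta_j|\le(1+\delta)\Lambda/\eta\le0.6b.$$
Put $a_0=\widehat\beta_j$. By (20), we have $a_0\ge(0.4-\delta)b\ge b/4$. Hence $g_j\ge0$, and (20) also gives $a_0\le2b$.

**Finding a stable point.** Let $s_1=(1+3\delta)\Lambda/\eta$ and $a_1=a_0+s_1/\kappa\le30b$. Let $a$ minimize
$$\phi(x)=\rho(x)+\frac\kappa2(x-a_1)^2\qquad\text{over }x\ge a_0-\omega.$$
By (9), we have $\Lambda/\eta\gtrsim bn^{-2}$, so $\omega\le\delta\Lambda/\eta$. For $0<h\le\omega$, inequality (21) therefore gives
$$\phi(a_0-h)-\phi(a_0)\ge(s_1-g_j-h)h>0.$$
Monotonicity of $\rho$ gives $\phi(x)>\phi(a_1)$ for $x>a_1$. Thus $a\in[a_0,a_1]$.

Set $s=\kappa(a_1-a)\in[0,s_1]$. We have $\phi(a+h)\ge\phi(a)$ for all $h\ge-\omega$, and expanding this inequality gives (11). ∎

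### A.4 Proof of Lemma 2

Let $\bar y$ be the residual of $y$ after population regression on $X_D$. Its entries are i.i.d. $\mathcal N(0,v^2)$ for some $v$, and it is independent of $X_D$. Hence $Y=(1+o(1))v\sqrt n$ w.h.p.

Let $\gamma_j$ be the covariance between corresponding entries of $X_j$ and $\bar y$. Gaussian regression of $X_j$ on $(X_D,\bar y)$ gives
$$X_j^Tf=\gamma_jY/v^2+\chi_j,$$
where $\chi_j$ is a centered Gaussian with variance at most one. W.h.p., $|\chi_j|\le\sqrt{3\log p}$ for all $j$, and $|\chi_j|\le\delta\sqrt{\log p}$ for all $j\notin N$. Note that $\gamma_j=0$ for $j\in N\cup D$.

**Case (a).** Here $v^2=\sigma^2+|A|b^2+\alpha|B|M^2$. The first two terms sum to at most $2b^2n/\log p$. By (10), the last is at least of order $b^2n(\log n)^2/\log p$, so it dominates. Consequently,
$$\xi_0=(1-\delta+o(1))\sqrt{2\log p},$$
which proves the first two inequalities in (12).

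The covariance $\gamma_j$ equals $b$ on $A$, $\eta b$ on $K$, and $\alpha M$ on $B$. The last is the largest. For $j\notin N$, we therefore have
$$|X_j^Tf|\le(1+o(1))\sqrt{\frac{\alpha n}{|B|}}+\delta\sqrt{\log p}\le(1-47\delta)\,\eta\sqrt{2\log p}.$$
Here we used $n\le(1-100\delta)n^*$ and $|B|\ge(1-2\delta)k$. For $j\in N$, the same final bound holds because $\eta\ge2$. This proves the third inequality.

**Case (b).** Here $v^2=\sigma^2+(d-\eta^2)b^2$, so
$$\sigma^2\le v^2\le2b^2n/\log p.$$
Also, $\gamma_j=b(1-\eta\theta)\in[0,b]$ on $A$. For small $c_0$, condition (5) gives $m_0\le\eta\sigma^2/(2000b^2)$. It follows that
$$\xi_0\le\frac n{m_0\sqrt{\log p}}\le\sqrt{\log p},\qquad\frac{m_0\xi_0^2}n=(1+o(1))\frac{v^2}{1600m_0b^2}\ge\frac1\eta.$$
Since $\sqrt{3\log p}\le\sqrt6\,b\sqrt n/v$, we have $|X_j^Tf|\le4b\sqrt n/v$ for all $j$. Hence
$$\frac{|X_j^Tf|}{\xi_0}\le(1+o(1))\frac{160m_0b^2}{v^2}\le\frac\eta{10}.$$

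In both cases, $v\lesssim m_0b\sqrt{\log p/n}=o(H)$. The entries of $y-HX_1$ have variance at most $v^2+\eta^2b^2=o(H^2)$, which proves the remaining claim. ∎

### A.5 Proof of Lemma 3

We use a second moment argument of the kind familiar from number partitioning and vector balancing [1, 11, 17].

Condition on $(X_{N^c},w)$, which determines $f$. Let $E$ be the orthogonal complement of the span of $X_D$ and $f$. Its dimension $n'$ lies in $[n-3,n]$. For $j\in N$, write
$$X_j=\xi_jf+u_j+G_j,\qquad u_j\in\operatorname{span}(X_D),\quad G_j\in E.$$
All these components are independent standard Gaussians in their respective spaces. Put $\tau=n^{-11}$ and $L=\lceil p^{\delta/2}\rceil$.

**Selecting candidates.** Fix $m$ and a grid point $x\in\tau\mathbb Z\cap[0,\sqrt{2(1-\delta)\log p}]$. Call $j$ *eligible* if $\xi_j\in[x,x+\tau]$ and $\|u_j\|_2\le\tau$. Since $|D|\le2$, this has probability at least $c\tau^3p^{-(1-\delta)}$.

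For large $C_0$, the expected number of eligible indices is at least $2n^2L$. By the Chernoff bound, at least $n^2L$ indices are eligible, except with probability $e^{-n}$. Eligibility does not involve the $G_j$. We may therefore form $n$ independent batches of eligible indices, each consisting of $m$ groups of size $L$.

**One batch succeeds with constant probability.** A *selection* $T$ takes one index from each group of the batch. Let $G_T$ be the corresponding matrix, and let $V_T=G_T\mathbf 1/\sqrt m$. Call $T$ *good* if
$$\|V_T\|_2\le\tau\qquad\text{and}\qquad\|G_Tu\|_2\ge\frac{\sqrt n}3\|u\|_2\quad\text{for all }u\perp\mathbf 1.$$
The first event has probability $q\ge(\tau/(2\sqrt n))^n\ge n^{-12n}$. The second is independent of the first. By (G1) and $m\le n/4$, it has probability at least $1/2$. The number $\Xi$ of good selections thus satisfies $\mathbb E\,\Xi\ge L^mq/2$.

Suppose that $T$ and $T'$ agree in $\ell<m$ groups. Conditionally on $V_T$, the vector $V_{T'}$ is Gaussian with covariance $(1-\ell^2/m^2)I$. Bounding its density by its maximum gives
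$$\mathbb P(\|V_T\|_2\le\tau,\ \|V_{T'}\|_2\le\tau)\le e^{\tau^2/2}q^2(1-\ell^2/m^2)^{-n'/2}.$$
By convexity, $-\log(1-\ell/m)\le\ell\log m/(m-1)$. The last display is therefore at most
$$2q^2Q^\ell,\qquad\text{where }Q=\exp(12n\log n/m)\le p^{\delta/4}.$$
This bound also holds for $\ell=m$, because $qQ^m\ge1$.

The overlap of two independent uniform selections has the distribution $\mathrm{Bin}(m,1/L)$. Since $mQ\le L$,
$$\mathbb E\,\Xi^2\le2q^2L^{2m}(1+Q/L)^m\le2e\,q^2L^{2m}.$$
The Cauchy–Schwarz inequality gives $\mathbb P(\Xi>0)\ge1/(8e)$.

Some batch therefore contains a good selection, except with probability $e^{-cn}$. There are at most $n^{13}$ pairs $(m,x)$, so w.h.p. a good selection exists for all of them.

**Defining $Z$.** Given $\xi\in[x,x+\tau]$ and a good selection $T$, set
$$Z=\xi f\mathbf 1^T+G_T(I-\mathbf 1\mathbf 1^T/m).$$
The three identities in (13) follow directly. The eigenvalue bound follows by splitting a vector into its components along $\mathbf 1$ and orthogonal to $\mathbf 1$, whose images under $Z$ are orthogonal. Finally, the squared Frobenius norm of $X_T-Z$ is at most $(2m+1)\tau^2\le n^{-20}$. ∎

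## Appendix B: Proof of Theorem 2

We first construct a stationary point by the primal-dual witness method [18, 13]. We then use the residual slope $s$ to localize all stationary points, in place of a side constraint. We choose $\mu$ small first, and $C_0$ large afterward. By (8), we have $\lambda_0\le b/\sqrt{C_0\eta}$.

### B.1 Constructing a stationary point

Let $z=\operatorname{sign}(\beta_S^*)$. Define $\widehat\beta_{S^c}=0$ and
$$\widehat\beta_S=\beta_S^*+\widehat\Gamma_{SS}^{-1}\left(\frac{X_S^Tw}n-sz\right).$$
The residual is $\widehat r=\Pi_Sw+sX_S\widehat\Gamma_{SS}^{-1}z$, and $\widehat g=g(\widehat\beta)$ satisfies $\widehat g_S=sz$.

By (G1), w.h.p. $\lambda_{\min}(\widehat\Gamma_{SS})\ge(1-o(1))\alpha$. Gaussian tails then give, w.h.p.,
$$\|\widehat\Gamma_{SS}^{-1}X_S^Tw/n\|_\infty\le2\lambda_0/\sqrt\alpha\le b/4.$$
By (G4) and chi-squared concentration, each fixed $u$ satisfies
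$$u^T\widehat\Gamma_{SS}^{-1}u=\frac n{n-|S|+1}\,u^T\Sigma_{SS}^{-1}u\,\Big(1+O\big(\sqrt{\log p/n}\big)\Big)$$
with probability at least $1-2p^{-2}$. Apply this to the vectors $e_j\pm z/\sqrt k$ for $j\in S$, and subtract. We obtain, w.h.p.,
$$\|\widehat\Gamma_{SS}^{-1}z\|_\infty\le(1+o(1))\frac\eta\alpha+C\sqrt{\frac{k\log p}n}\lesssim\eta.$$
Hence $s\|\widehat\Gamma_{SS}^{-1}z\|_\infty\le b/4$ for small $\mu$. It follows that $z_j\widehat\beta_j\ge b/2=\lambda/\mu$ on $S$. So the signs are correct, and $\rho'(\widehat\beta_j)=sz_j=\widehat g_j$.

For $j\notin S$, write $X_j=X_S\vartheta_j+W_j$, where $\vartheta_j=\Sigma_{SS}^{-1}\Sigma_{Sj}$ and $W_j$ is independent of $(X_S,w)$. Then
$$\widehat g_j=s\,\vartheta_j^Tz+W_j^T\widehat r/n.$$
Conditionally on $(X_S,w)$, the last term is a centered Gaussian. W.h.p., its standard deviation is at most
$$\frac{\|\widehat r\|_2}n\le(1+o(1))\left(\frac\sigma{\sqrt n}+s\sqrt{\frac k{\alpha n}}\right)\le\frac{1+o(1)}{\sqrt{\log p}}\left(\lambda_0+\frac s{\sqrt2\,\eta}\right).$$
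A union bound at $2\sqrt{\log p}$ standard deviations gives, w.h.p.,
$$|W_j^T\widehat r|/n\le3\lambda_0+s\qquad\text{for all }j\notin S.\tag{22}$$

Since $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}z\|_2^2\le4k/\alpha^2$, at most $4k/\alpha^2$ indices have $|\vartheta_j^Tz|>1$. For these indices, use a union bound at $\delta\sqrt{\log p}$ standard deviations. Because $p\ge k^{C_0}$, this improves (22) to $3\lambda_0+\delta s$. Thus, for large $C_0$,
$$\|\widehat g_{S^c}\|_\infty\le\max\{2,\eta+\delta\}\,s+3\lambda_0\le(1-\delta)\lambda.\tag{23}$$
So $\widehat\beta$ is stationary.

This was the only use of $p\ge k^{C_0}$. Without it, (22) bounds the left side of (23) by $(\eta+1)s+3\lambda_0$, which justifies the remark after Theorem 2.

### B.2 Uniqueness

Define
$$Q=(1-\delta)\sqrt{\frac{\alpha n}{2\log p}},\qquad\mathcal C=\{v:\|v_{S^c}\|_1\le Q\|v\|_2\}.$$
For large $C_0$, condition (8) implies
$$\lambda\sqrt k\le(1-\delta)sQ,\qquad\sigma^2\le s\lambda Q^2.\tag{24}$$

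We obtain curvature on $\mathcal C$ from Gordon's inequality, as in [15]. The set $\{\Sigma^{1/2}v:v\in\mathcal C,\ v^T\Sigma v=1\}$ has Gaussian width at most
$$\alpha^{-1/2}\big(\sqrt k+Q\sqrt{2\log(2p)}\big)=(1-\delta+o(1))\sqrt n.$$
By (G2), w.h.p.,
$$\|Xv\|_2^2/n\ge\varphi\|v\|_2^2\quad\text{for all }v\in\mathcal C,\qquad\text{where }\varphi=\alpha\delta^2/4.\tag{25}$$
We also have $\|w\|_2^2\le2n\sigma^2$ w.h.p.

Let $\widetilde\beta$ be any stationary point, and write $\widetilde g=g(\widetilde\beta)$ and $\Delta=\widetilde\beta-\beta^*$. We have $\|\widetilde g\|_\infty\le\lambda$, and $\widetilde g_j\Delta_j\ge s|\Delta_j|$ for $j\notin S$. Combine these facts and (24) with
$$\frac{\|X\Delta\|_2^2}n=\frac{w^TX\Delta}n-\langle\widetilde g,\Delta\rangle\le\sigma^2+\frac{\|X\Delta\|_2^2}{2n}-\langle\widetilde g,\Delta\rangle.$$
The result is
$$\frac{\|X\Delta\|_2^2}{2n}+s\|\Delta_{S^c}\|_1\le(1-\delta)sQ\|\Delta\|_2+s\lambda Q^2.$$
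If $\Delta\notin\mathcal C$, this gives $\|\Delta\|_2\le\lambda Q/\delta$. If $\Delta\in\mathcal C$, then (25) and $s\le\lambda$ give $\|\Delta\|_2\le4\lambda Q/\varphi$. The second bound is the larger, so it holds for every stationary point. In particular, $\nu=\widetilde\beta-\widehat\beta$ satisfies $\|\nu\|_2\le8\lambda Q/\varphi$.

The function $\rho(t)+\mu t^2/2$ is convex, so $(\widehat g_j-\widetilde g_j)\nu_j\le\mu\nu_j^2$ for $j\in S$. For $j\notin S$, we have $\widetilde g_j\nu_j\ge\lambda|\nu_j|-\mu\nu_j^2$. Together with (23), these inequalities give
$$0\le\frac{\|X\nu\|_2^2}n=\langle\widehat g-\widetilde g,\nu\rangle\le\mu\|\nu\|_2^2-\delta\lambda\|\nu_{S^c}\|_1.\tag{26}$$
Take $\mu\le\delta\varphi/8$. Then (26) and the bound on $\|\nu\|_2$ show that $\nu\in\mathcal C$. Now (25) and (26) give $\varphi\|\nu\|_2^2\le\mu\|\nu\|_2^2$, so $\nu=0$.

Finally, $\rho(t)\ge s|t|$, so a global minimizer exists. It is stationary, and hence equals $\widehat\beta$. ∎

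## Appendix C: Proofs of the remaining results in Section 3

### C.1 Proofs of Corollaries 1 and 2

Under the assumptions of Corollary 1, we have $\sigma^2/b^2\le k/C^2$. For large $C$, this implies that $b\ge\lambda_0$ and that the second term in (8) is at most $n^*$. Theorems 1 and 2 then give the two claims.

For Corollary 2(a), apply Theorem 1 with $\eta=c_0\sqrt k$, noting that $\mathcal M(k,\eta,b)\subset\mathcal M_0$. For part (b), apply Theorem 2 with $\eta=\sqrt{k/\alpha}$. ∎

### C.2 Proof of Proposition 1

Use the covariance of Appendix A.1 with $J=1$, and with $|B|$ the largest even integer not exceeding $k-1-d$. Let $u$ equal $1$ on $A$, $\eta$ on $\{1\}\cup B$, and zero elsewhere. Then $\|\Sigma u\|_\infty\le\eta$ and $u^T\Sigma u\gtrsim\eta^2k$. Put $\ell=\log(p/n)$.

**Random events.** By (G3), w.h.p. $\|X_N^Tv\|_\infty\gtrsim\sqrt\ell\,\|v\|_2$ for all $v$. The vector $W$ of Appendix A.3 is independent of $(X_S,w)$. Since $\ell\to\infty$, its projection onto the span of $\Pi_Sw$ and $X_S\widehat\Gamma_{SS}^{-1}\mathbf 1$ has norm at most $\sqrt\ell$ w.h.p.

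Let $x$ be a basic optimal solution of $\min\{\|x\|_1:X_Nx=Xu\}$. Almost surely, its support $T\subset N$ has size $n$ and $X_T$ is invertible. Linear programming duality gives a vector $v$ with
$$X_T^Tv=\operatorname{sign}(x_T),\qquad\|X_N^Tv\|_\infty\le1.$$
Hence $\|v\|_2\lesssim\ell^{-1/2}$. The vector $v$ depends only on $(X_N,Xu)$. Regressing each $X_j$ with $j\notin N$ on $Xu$ therefore gives, w.h.p.,
$$\max_{j\notin N}|X_j^Tv|\lesssim\big(\sqrt{n/k}+\sqrt{\log k}\big)\|v\|_2\lesssim\sqrt{c_0}\,\eta.$$
The assumptions force $\sqrt{c_0}\,\eta\ge1$, so $\|X^Tv\|_\infty\lesssim\sqrt{c_0}\,\eta$. The implicit constants do not depend on $c_0$.

**The limiting slope.** Fix a concave $\rho\in\mathcal P$, and suppose that the program is benign along a sequence $t\to\infty$. Then $\lambda<\infty$ by Lemma 4. Let $s$ be the common limit at infinity of the one-sided derivatives of $\rho$.

The global minimizers have support $S$ and satisfy $\|g\|_\infty\le\lambda$, so they stay within a bounded distance of $tu$. Hence $g_S\to s\mathbf 1$, and their residuals converge to
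$$r=\Pi_Sw+sX_S\widehat\Gamma_{SS}^{-1}\mathbf 1\ne0.$$
The gradient bound on $N$ gives $0<\sqrt\ell\,\|r\|_2/n\lesssim\lambda$. The gradient bound at the center of the star gives $\eta s+W^Tr/n\le\lambda$. Thus $s\lesssim\lambda/\eta$, and $s\|X^Tv\|_\infty<\lambda$ for small $c_0$.

**An incorrect local minimizer.** For $h\in\mathbb R^T$, as $t\to\infty$,
$$F(tx+h)-\sum_{j\in T}\rho(tx_j)\longrightarrow\frac1{2n}\|w-X_Th\|_2^2+s\langle\operatorname{sign}(x_T),h\rangle,$$
uniformly on compact sets. The limit is strongly convex, and its minimizer has residual $nsv$. For large $t$, the restriction of $F$ to $\mathbb R^T$ therefore has local minimizers whose residuals converge to $nsv$.

These points eventually satisfy $\|g\|_\infty<\lambda$. By Lemma 4, they are local minimizers on $\mathbb R^p$. Their supports are disjoint from $S$, which is a contradiction. ∎

## Appendix D: Auxiliary results

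### D.1 Properties of subadditive regularizers

**Lemma 4.** *Let $\rho\in\mathcal P$.*

*(a) We have $\lambda=\lim_{t\downarrow0}\rho(t)/t$. If $\lambda<\infty$, then $\rho$ is $\lambda$-Lipschitz.*

*(b) Let $\beta$ be a local minimizer of $F$ among vectors supported on a set $U$, possibly empty. Then $|g_j(\beta)|\le\lambda$ and $g_j(\beta)\beta_j\ge0$ for $j\in U$. If also $|g_j(\beta)|<\lambda$ for all $j\notin U$, then $\beta$ is a local minimizer of $F$ on $\mathbb R^p$.*

*Proof.* (a) For $x,t>0$, we have $\rho(x)\le\lceil x/t\rceil\rho(t)$. Hence $\liminf_{t\downarrow0}\rho(t)/t\ge\rho(x)/x$, which proves the first claim. The second follows from $|\rho(x)-\rho(t)|\le\rho(|x-t|)$.

(b) Moving coordinate $j$ by $t\operatorname{sign}(g_j)$ changes $F$ by at most $(\lambda-|g_j|)t+O(t^2)$. Moving a nonzero coordinate toward zero by $t$ changes $F$ by at most $\operatorname{sign}(\beta_j)g_jt+O(t^2)$. Both first-order coefficients must be nonnegative.

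For the last claim, let $\beta'$ be close to $\beta$. Let $\beta''$ agree with $\beta'$ on $U$ and vanish elsewhere. Convexity of the loss gives
$$F(\beta')\ge F(\beta'')+\sum_{j\notin U}\big(\rho(\beta_j')-|g_j(\beta'')|\,|\beta_j'|\big).$$
By part (a) and continuity of $g$, each summand is nonnegative when $\beta'$ is close enough to $\beta$. Also $F(\beta'')\ge F(\beta)$. ∎

### D.2 Facts about Gaussian matrices

Let $G$ be an $n\times m$ matrix with i.i.d. standard Gaussian entries.

**(G1)** [2] If $m\le n$, all singular values of $G$ lie in $[\sqrt n-\sqrt m-t,\ \sqrt n+\sqrt m+t]$, with probability at least $1-2e^{-t^2/2}$.

**(G2)** [9] Let $\mathcal U$ be a set of unit vectors in $\mathbb R^m$, with Gaussian width $\mathcal W=\mathbb E\sup_{u\in\mathcal U}\langle x,u\rangle$, where $x\sim\mathcal N(0,I)$. Then $\inf_{u\in\mathcal U}\|Gu\|_2\ge\sqrt{n-1}-\mathcal W-t$, with probability at least $1-e^{-t^2/2}$.

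**(G3)** ([8]; see also [10]) There are universal constants $c,C>0$ such that, if $m\ge Cn$, then $\|G^Tu\|_\infty\ge c\sqrt{\log(m/n)}\,\|u\|_2$ for all $u\in\mathbb R^n$, with probability at least $1-2e^{-cn}$.

**(G4)** [14, 16] If $X\in\mathbb R^{n\times m}$ has i.i.d. $\mathcal N(0,\Sigma)$ rows, with $m\le n$ and $\Sigma\succ0$, then for each fixed $u\ne0$,
$$\frac{u^T\Sigma^{-1}u}{u^T(X^TX)^{-1}u}\sim\chi^2_{n-m+1}.$$
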